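\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Recoverability with a catalyst and a bounded number of discarded qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta, Lemm, and Wilde showed that if a quantum channel decreases the relative
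entropy between $\rho$ and $\sigma$ by $\Delta$, then $\rho$ can be recovered with
fidelity $F\geq e^{-\Delta}$. Their recovery map, like those found later, discards
an environment whose size grows with the dimension. We show that, with the help of
a catalyst, a bounded number of discarded qubits is enough. For every
$\delta\in(0,1]$, every $\sigma$, and every channel between finite-dimensional
systems, we construct a recovery that is independent of $\rho$ and discards
$O(\log(2/\delta))$ qubits. It restores the joint state of the system, a reference,
and the catalyst with $-\log F\leq\Delta+\delta\min\{1,\Delta\}$. The catalyst is
one fixed infinite system, described by a von Neumann algebra. For a fixed
reference system, a finite-dimensional catalyst suffices at the price of an
arbitrarily small additive error.

We also show that, with finite-dimensional catalysts of any size, order
$\log(1/\delta)$ discarded qubits are necessary in the worst case.
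\end{abstract}

\section{Introduction}

The relative entropy $D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$
measures how well a density operator $\rho$ can be told apart from a positive
semi-definite operator $\sigma$ whose support contains that of
$\rho$.\footnote{Logarithms are natural. All systems other than the catalyst are
finite-dimensional. Constants in $O(\cdot)$ are absolute, except in the proof of
Corollary~\ref{cor:finite}.} A quantum channel $\cN_{S\to B}$ cannot increase it,
so the loss
\begin{equation}
\Delta\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))
\end{equation}
is non-negative. Petz proved that $\Delta=0$ exactly when the map
$\mathcal{R}^{P}(\cdot)\equiv\sigma^{1/2}\cN^{\dag}[\cN(\sigma)^{-1/2}(\cdot)
\cN(\sigma)^{-1/2}]\sigma^{1/2}$ takes $\cN(\rho)$ back to $\rho$ \cite{P86}.
Extending the work of Fawzi and Renner on strong subadditivity \cite{FR15}, Berta,
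Lemm, and Wilde \cite{BLW15} found unitary channels $\mathcal{U}$ and
$\mathcal{V}$, depending on $\rho$, such that
\begin{equation}
\Delta\geq-\log F\big(\rho,(\mathcal{V}\circ\mathcal{R}^{P}\circ\mathcal{U})
(\cN(\rho))\big), \label{eq:BLW}
\end{equation}
where $F(\rho,\varsigma)\equiv\Vert\sqrt{\rho}\sqrt{\varsigma}\Vert_{1}^{2}$.

This inequality has since been refined several times. The unitaries can be taken to
be imaginary powers of $\sigma$ and $\cN(\sigma)$ \cite{W15}, although they cannot
simply be omitted \cite{B23}. Averaging over these powers gives a recovery channel
that is independent of $\rho$ and recovers $\sigma$ exactly \cite{JRSWW18}. The
quantity $-\log F$ can be replaced by the measured relative entropy
\cite{BHOS15,STH16,SBT17} or, for strong subadditivity, by an average of Keyl's rate
function \cite{RAW26}. An exact integral formula for $\Delta$ is given in
\cite{Y26}.

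These results concern the recovered system alone. The recovery itself is as
irreversible as any other channel: it throws away an environment that may be
arbitrarily large and strongly correlated with the output. In the case of equality
one can do much better. The structure theorem for Markov states \cite{HJPW04} lets
one rebuild the lost system unitarily with an embezzling catalyst \cite{vDH03},
which is returned almost unchanged and uncorrelated; see \cite{ABJNT21}. This
argument does not extend to $\Delta>0$, because approximate Markov states can be far
from exact ones \cite{ILW08,S18}.

Our first contribution is to show that the remainder term in \eqref{eq:BLW}
essentially survives when all but a bounded number of qubits of the environment must
be returned. Let $\delta\in(0,1]$. We construct an isometry $W$, independent of
$\rho$, that acts on $B$ and a catalyst in a state $\tau$, and outputs $S$, the
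catalyst, and a system $Q$ of $O(\log(2/\delta))$ qubits. It satisfies
\begin{equation}
\Delta+\delta\min\{1,\Delta\}\geq-\log F\big(\rho\otimes\tau,\,
\Tr_{Q}\{W(\cN(\rho)\otimes\tau)W^{\dag}\}\big). \label{eq:intro}
\end{equation}
The size of $Q$ does not depend on $\sigma$, $\cN$, or the dimensions, and $\rho$
may be entangled with a reference. This is Theorem~\ref{thm:main}, in which the
catalyst is a fixed von Neumann algebra. Corollary~\ref{cor:finite} gives a
finite-dimensional catalyst, for a fixed reference and up to any additive error
$\varepsilon>0$. Ignoring the catalyst and letting $\delta\to0$ gives back a channel
that recovers $\sigma$ exactly and every $\rho$ with fidelity at least
$e^{-\Delta}$. We strengthen only the fidelity form of recoverability, and do not
prove an analogue for the measured relative entropy.

Our second contribution, Theorem~\ref{thm:converse}, is a converse for
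finite-dimensional catalysts: order $\log(1/\delta)$ qubits must be discarded. So the
number of qubits in Corollary~\ref{cor:finite} is optimal up to a constant factor,
and no bounded $Q$ achieves $\delta=0$ there.

Several ingredients are borrowed. The analytic function that carries the entropy
loss comes from the interpolation method of \cite{W15,JRSWW18}, in the form used in
\cite{Y26}. A contraction built from two Petz isometries appears in \cite{LKH23}.
Coupling operators to a free or embezzling auxiliary system is the method behind the
operator space Grothendieck theorem \cite{PS02,RV12}, which was used in
\cite{CJPP11} to remove communication from quantum games. That coupling alone loses
a factor in the fidelity which does not tend to one as $\Delta\to0$. The main new
step, Lemma~\ref{lem:two}, removes this loss by solving two normalization
conditions exactly, while keeping control of the rotation parameters that occur.

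Section~\ref{sec:cat} describes the catalyst and Section~\ref{sec:two} proves the
lemma. The results stated above are proved in the three sections that follow.

\section{The catalyst}\label{sec:cat}

We recall Shlyakhtenko's free Araki--Woods construction \cite{Sh97}. Let
$\mathcal{I}$ be a countable set of labels and
$\hh\equiv L^{2}(\mathbb{R}\times\mathcal{I})$. Integrals include a sum over labels
where appropriate. For $h\in\hh$, put
\begin{equation}
\check{h}(t)\equiv\frac{1}{\sqrt{2\pi}}\int e^{i\nu t}h(\nu)\,d\nu,\qquad
h^{\pm}(\nu)\equiv e^{\pm\nu/2}\,\overline{h(-\nu)}.
\end{equation}
Let $\hh_{\pm}$ be the Hilbert space with squared norm
$\Vert h\Vert^{2}+\Vert h^{\pm}\Vert^{2}=\int(1+e^{\mp\nu})|h(\nu)|^{2}d\nu$.
The bilinear form
\begin{equation}
[h,h']\equiv\int e^{\nu/2}h(-\nu)h'(\nu)\,d\nu
=\langle h^{+},h'\rangle=\langle h'^{-},h\rangle \label{eq:form}
\end{equation}
has norm at most one on both $\hh_{+}$ and $\hh_{-}$.

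On the Fock space $\mathbb{C}\Omega\oplus\bigoplus_{k\geq1}\hh^{\otimes k}$, let
$\ell_{+}(h)u\equiv h\otimes u$ and $\ell_{-}(h)u\equiv u\otimes h$, and set
\begin{equation}
s_{\pm}(h)\equiv\ell_{\pm}(h)+\ell_{\pm}(h^{\pm})^{\dag},\qquad h\in\hh_{\pm}.
\end{equation}
The commutator of $s_{+}(h)$ and $s_{-}(h')$ is
$(\langle h^{+},h'\rangle-\langle h'^{-},h\rangle)|\Omega\rangle\langle\Omega|=0$.
\emph{The catalyst} is the von Neumann algebra $\cM$ generated by the $s_{+}(h)$
for $\mathcal{I}=\mathbb{N}$, with the state
$\tau\equiv\langle\Omega,\cdot\,\Omega\rangle$. The operators $s_{-}(h)$ act on
its purification.

We also need Wick products. Define
\begin{equation}
s_{+}(h_{1}\otimes\cdots\otimes h_{k})\equiv\sum_{j=0}^{k}
\ell_{+}(h_{1})\cdots\ell_{+}(h_{j})\,
\ell_{+}(h_{j+1}^{+})^{\dag}\cdots\ell_{+}(h_{k}^{+})^{\dag}, \label{eq:wick}
\end{equation}
and define $s_{-}(h_{k}\otimes\cdots\otimes h_{1})$ by the same right-hand side with
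$-$ in place of $+$. Extend linearly. Bounding the operator norm of each term by the
Hilbert--Schmidt norm of its kernel gives the Haagerup--Bo\.{z}ejko inequality
\begin{equation}
\Vert s_{\pm}(u)\Vert\leq(k+1)\Vert u\Vert_{\hh_{\pm}^{\otimes k}}. \label{eq:HB}
\end{equation}
Let $(h_{1}\otimes\cdots\otimes h_{k})^{\pm}\equiv
h_{k}^{\pm}\otimes\cdots\otimes h_{1}^{\pm}$. Let
$u\cdot v\equiv\sum_{i\geq0}u\frown_{i}v$, where $\frown_{i}$ contracts the last $i$
factors of $u$ with the first $i$ factors of $v$ by \eqref{eq:form}, from the inside
out. In particular $\frown_{0}$ is $\otimes$. From \eqref{eq:wick} one reads off
$s_{+}(h)s_{+}(u)=s_{+}(h\cdot u)$ and its mirror image. Induction then gives the
usual rules
\begin{equation}
s_{\pm}(u)\Omega=u,\quad s_{\pm}(u)^{\dag}=s_{\pm}(u^{\pm}),\quad
s_{+}(u)s_{+}(v)=s_{+}(u\cdot v),\quad s_{-}(v)s_{-}(u)=s_{-}(u\cdot v),
\label{eq:rules}
\end{equation}
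and shows that $s_{\pm}(u)$ is a norm limit of polynomials in the $s_{\pm}(h)$.

\section{Two-sided isometries}\label{sec:two}

In this section $\mathcal{I}=\{1,\ldots,M\}$. We look for vectors
$w_{1},\ldots,w_{M}$ that are produced from $\Omega$ by an isometry on the $+$ side
and also by an isometry on the $-$ side. They must decay exponentially in each time
variable, which we enforce through the following norms.

Let $\hh_{\pm}^{\sharp}$ be the space of $h$ such that
$e^{\pi|t|}\check{h}\in L^{2}$ and the squared norm
\begin{equation}
\sum_{y\in\{0,\pi,-\pi\}}\int(1+\nu^{2})(1+e^{\mp\nu})|h(\nu+iy)|^{2}d\nu
\end{equation}
is finite. Here $h(\cdot+iy)$ is the Fourier transform of $e^{yt}\check{h}$. By the
Paley--Wiener theorem, the first condition says that $h$ lies in the Hardy space of
the strip $|\im\nu|<\pi$. For a tensor $u_{k}$ of degree $k$, let
$\Vert u_{k}\Vert_{\pm,0}$ be its norm in $\hh_{\pm}^{\otimes k}$. For
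$1\leq j\leq k$, let $\Vert u_{k}\Vert_{\pm,j}$ be its norm when the $j$th factor is
replaced by $\hh_{\pm}^{\sharp}$. For $u=\sum_{k}u_{k}$, put
\begin{equation}
N_{\pm}(u)\equiv\sum_{k\geq0}2^{k}\sum_{j=0}^{k}\Vert u_{k}\Vert_{\pm,j},\qquad
N(u)\equiv\max\{N_{+}(u),N_{-}(u)\}.
\end{equation}
These norms are complete, and $\Vert s_{\pm}(u)\Vert\leq N_{\pm}(u)$ by
\eqref{eq:HB}. The Hilbert norm of a contraction of two tensors is at most the
product of their Hilbert norms, and each surviving factor comes from one of the two.
Since $\sum_{i\geq0}4^{-i}=4/3$, we get
\begin{equation}
N_{\pm}(u\otimes v)\leq N_{\pm}(u)N_{\pm}(v),\qquad
N_{\pm}(u\cdot v)\leq\tfrac{4}{3}N_{\pm}(u)N_{\pm}(v). \label{eq:alg}
\end{equation}
Moreover $N_{\pm}(u^{\pm})=N_{\pm}(u)$, because
$|h^{\pm}(\nu+iy)|=e^{\pm\nu/2}|h(-\nu+iy)|$.

Define the probability density
\begin{equation}
\beta(t)\equiv\frac{\pi}{2\cosh^{2}(\pi t)}\geq\frac{\pi}{2}e^{-2\pi|t|}.
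\end{equation}
Fourier inversion in the $j$th variable along the lines $y=\pm\pi$, followed by
Cauchy--Schwarz with $\int(1+\nu^{2})^{-1}d\nu=\pi$, gives
\begin{equation}
\int|\check{u}_{k}(t_{1},\ldots,t_{k})|^{2}\prod_{i\neq j}dt_{i}
\leq\tfrac{1}{2}e^{-2\pi|t_{j}|}\Vert u_{k}\Vert_{+,j}^{2}
\leq\beta(t_{j})\Vert u_{k}\Vert_{+,j}^{2}. \label{eq:marginal}
\end{equation}

\begin{lemma}\label{lem:two}
There is an absolute constant $C_{1}$ with the following property. Let
$\gamma\in L^{2}(\mathbb{R})$ be a unit vector with
$\Gamma\equiv N(\gamma\otimes|1\rangle)<\infty$, and let $M\geq C_{1}\Gamma^{8}$.
Put $g_{q}\equiv M^{-1/2}\gamma\otimes|q\rangle\in\hh$. Then there are vectors
$r_{1},\ldots,r_{M}$, with components only in odd degrees $k\geq3$, such that
$\sum_{q}N(r_{q})^{2}\leq C_{1}\Gamma^{6}/M$ and
\begin{equation}
\sum_{q}s_{+}(w_{q})^{\dag}s_{+}(w_{q})=I=\sum_{q}s_{-}(w_{q})^{\dag}s_{-}(w_{q}),
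\label{eq:two}
\end{equation}
where $w_{q}\equiv\kappa^{-1/2}(g_{q}+r_{q})$ and
$\kappa\equiv1+\sum_{q}\Vert r_{q}\Vert^{2}$.
\end{lemma}

\begin{proof}
We take $r_{q}=u\otimes g_{q}+g_{q}\otimes v$, where $u$ and $v$ have components only
in even degrees $k\geq2$. Such pairs form a Banach space with the norm
$x\equiv N(u)+N(v)$. By \eqref{eq:alg}, $N(r_{q})\leq\Gamma x/\sqrt{M}$. Define
$\Lambda_{\pm}=\Lambda_{\pm}(u,v)$ by
\begin{align}
E_{+}&\equiv\sum_{q}(g_{q}+r_{q})^{+}\cdot(g_{q}+r_{q})=\Omega+v+v^{+}+\Lambda_{+},\\
E_{-}&\equiv\sum_{q}(g_{q}+r_{q})\cdot(g_{q}+r_{q})^{-}=\Omega+u+u^{-}+\Lambda_{-}.
\end{align}
Note that $(\Lambda_{\pm})^{\pm}=\Lambda_{\pm}$. By \eqref{eq:rules}, the
degree-zero components of $E_{+}$ and $E_{-}$ both equal
$\sum_{q}\Vert g_{q}+r_{q}\Vert^{2}=\kappa$. So it suffices to make all their other
components vanish.

Let $\theta\equiv\Gamma^{2}/\sqrt{M}$. Since $\sum_{q}[g_{q}^{+},g_{q}]=1$,
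\begin{equation}
\sum_{q}g_{q}^{+}\cdot g_{q}=\Omega+\sum_{q}g_{q}^{+}\otimes g_{q},\qquad
\sum_{q}g_{q}^{+}\cdot r_{q}=v+\sum_{q}g_{q}^{+}\otimes g_{q}\otimes v
+\sum_{q}g_{q}^{+}\cdot(u\otimes g_{q}).
\end{equation}
In each of the three sums on the right-hand sides, the factor $g_{q}$ is not
contracted. For a fixed degree of $u$ or $v$ and a fixed number of contractions,
terms with different $q$ are therefore orthogonal in every norm
$\Vert\cdot\Vert_{+,j}$. Summing over $q$ thus costs a factor $\sqrt{M}$ instead of
$M$, and the three sums have $N_{+}$ at most $\theta$, $\theta N(v)$, and
$2\theta N(u)$. The mirror computation applies to $E_{-}$. Hence $\Lambda_{\pm}$ is
the sum of a constant, a real-linear, and a real-quadratic function of $(u,v)$. Their
norms in $N_{\pm}$ are at most $\theta$, $4\theta$, and $\frac{4}{3}\Gamma^{2}$, the
last as a bilinear map.

Let $p(\nu)\equiv\pi^{-1/2}\int_{\nu}^{\infty}e^{-s^{2}}ds$. This function is
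entire, with $p(\nu)+p(-\nu)=1$ and $|p(\nu+iy)|\leq e^{y^{2}}p(\nu)$. So $p$ and
$e^{\nu/2}p$ are bounded on $|\im\nu|\leq\pi$ by an absolute constant $C_{0}$. Let
$P_{\pm}$ annihilate $\Omega$ and multiply the degree-$k$ component by
$p(\pm(\nu_{1}+\cdots+\nu_{k}))$. The weights in the squared $-$ and $+$ norms differ
by exactly the factor $e^{\nu_{1}+\cdots+\nu_{k}}$. Therefore
\begin{equation}
N(P_{\pm}\Lambda)\leq C_{0}N_{\pm}(\Lambda)\quad\text{for every }\Lambda.
\end{equation}
Consider the map $(u,v)\mapsto(-P_{-}\Lambda_{-},-P_{+}\Lambda_{+})$. It sends $0$ to
a point of norm at most $2C_{0}\theta$. On the ball $x\leq4C_{0}\theta$, its
Lipschitz constant is at most
\begin{equation}
2C_{0}\big(4\theta+\tfrac{8}{3}\Gamma^{2}\cdot4C_{0}\theta\big)
=O\big(\Gamma^{4}/\sqrt{M}\big),
\end{equation}
since $\Gamma\geq1$. This is at most $1/2$ when $C_{1}$ is large, so the map has a
fixed point in that ball. At the fixed point,
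\begin{equation}
v+v^{+}=-(P_{+}+P_{-})\Lambda_{+},\qquad u+u^{-}=-(P_{+}+P_{-})\Lambda_{-}.
\end{equation}
As $P_{+}+P_{-}$ is the identity in positive degrees, $E_{\pm}=\kappa\Omega$.
Finally, $\sum_{q}N(r_{q})^{2}\leq\Gamma^{2}x^{2}\leq16C_{0}^{2}\Gamma^{6}/M$.
\end{proof}

\section{Catalytic remainder term for monotonicity of relative entropy}

For a state $\rho_{RS}$ with a reference system $R$, we write
\begin{equation}
\Delta(\rho)\equiv D(\rho_{RS}\Vert I_{R}\otimes\sigma)
-D(\cN(\rho_{RS})\Vert I_{R}\otimes\cN(\sigma)).
\end{equation}
The fidelity of states on a von Neumann algebra is recalled in
Appendix~\ref{app}, together with the other known facts that we use.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all
$\delta\in(0,1]$ and all integers $M\geq C\delta^{-40}$. Let $\cN_{S\to B}$ be a
channel between finite-dimensional systems, and let $\sigma$ be positive
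semi-definite with $\cN(\sigma)$ positive definite. Then there are
$W_{1},\ldots,W_{M}\in\cB(\cH_{B},\cH_{S})\otimes\cM$ with
$\sum_{q}W_{q}^{\dag}W_{q}=I$ such that, for every finite-dimensional $R$ and every
density operator $\rho_{RS}$ with $\supp(\rho_{S})\subseteq\supp(\sigma)$,
\begin{equation}
\Delta(\rho)+\delta\min\{1,\Delta(\rho)\}\geq
-\log F(\rho_{RS}\otimes\tau,\widetilde{\rho}). \label{eq:main}
\end{equation}
Here $\widetilde{\rho}$ is the recovered state
$X\mapsto\sum_{q}(\cN(\rho_{RS})\otimes\tau)(W_{q}^{\dag}XW_{q})$ on
$\cB(\cH_{RS})\otimes\cM$. In particular, if $\sigma$ is a density operator, then
$\sigma\otimes\tau$ is recovered exactly.
\end{theorem}

The isometry in \eqref{eq:intro} is $W=\sum_{q}W_{q}\otimes|q\rangle_{Q}$.

\medskip
\begin{proof}
Restricting $\cH_{S}$ to $\supp(\sigma)$, we assume $\sigma>0$. The $W_{q}$ will not
depend on $\rho$, and both $\Delta$ and $F$ are continuous in $\rho$, so we may
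also assume $\rho>0$. Write $\sigma'\equiv\cN(\sigma)$ and $\rho'\equiv\cN(\rho)$,
and note that $\rho'>0$. Identities on $R$ are suppressed.

\emph{Step 1: a family of contractions.}
Let $K_{i}$ be Kraus operators of $\cN$. On $\cK\equiv\cH_{S}\oplus\cH_{B}$, put
$\hat{\sigma}\equiv\sigma\oplus\sigma'$ and
$V_{i}\equiv\sigma^{1/4}K_{i}^{\dag}\sigma'^{-1/4}$. Let $L_{a}$ run over the
Hermitian operators $(V_{i}+V_{i}^{\dag})/\sqrt{2}$ and
$\sqrt{-1}\,(V_{i}-V_{i}^{\dag})/\sqrt{2}$. Each $L_{a}$ exchanges the two summands
of $\cK$, and
\begin{equation}
\sum_{a}L_{a}\hat{\sigma}^{1/2}L_{a}
=\sum_{i}V_{i}\sigma'^{1/2}V_{i}^{\dag}\oplus\sum_{i}V_{i}^{\dag}\sigma^{1/2}V_{i}
=\hat{\sigma}^{1/2}.
\end{equation}
Define $X_{a}(t)\equiv\hat{\sigma}^{1/4+it}L_{a}\hat{\sigma}^{-1/4-it}$. Define
$Y_{a}(t)$ on $\cH_{R}\otimes\cK$ by the same construction, with $\rho$ in place of
$\sigma$ throughout. Then
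\begin{equation}
\sum_{a}X_{a}(t)^{\dag}X_{a}(t)=I,\qquad\sum_{a}Y_{a}(t)^{\dag}Y_{a}(t)=I.
\label{eq:kraus}
\end{equation}
Let $\mathcal{S}_{2}$ be the Hilbert--Schmidt space of operators on
$\cH_{R}\otimes\cK$. By \eqref{eq:kraus} and Cauchy--Schwarz,
$\cT_{t}(\zeta)\equiv\sum_{a}X_{a}(t)\zeta Y_{a}(t)$ is a contraction on
$\mathcal{S}_{2}$. For the unit vectors $\xi\equiv\rho^{1/2}\oplus0$ and
$\xi'\equiv0\oplus\rho'^{1/2}$, substitution gives
\begin{equation}
\langle\xi,\cT_{t}\xi'\rangle=f(\tfrac{1}{2}+it),\qquad
\langle\xi',\cT_{t}\xi\rangle=\overline{f(it)},\qquad
f(z)\equiv\Tr\{\rho^{1-z}\sigma^{z}\cN^{\dag}(\sigma'^{-z}\rho'^{z})\}.
\label{eq:f}
\end{equation}

\emph{Step 2: coupling to the catalyst.}
Regard the pairs $(q,a)$ as labels of the catalyst, whose Fock space we call
$\mathcal{F}$. For $h\in L^{2}(\mathbb{R}\times\{1,\ldots,M\})$, define operators on
$\mathcal{S}_{2}\otimes\mathcal{F}$ by
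\begin{equation}
\hat{\ell}_{\pm}(h)\equiv\sum_{m,n}e_{mn}^{\pm}\otimes\ell_{\pm}(h_{mn}).
\end{equation}
For the sign $+$, we use an eigenbasis of $\hat{\sigma}$, let $e_{mn}^{+}$ be left
multiplication by $|m\rangle\langle n|$, and set
$\check{h}_{mn}(t,q,a)=\check{h}(t,q)\langle m|X_{a}(t)|n\rangle$. For the sign $-$,
we use an eigenbasis of $\rho\oplus\rho'$, right multiplication, and
$Y_{a}(t)^{\dag}$ in place of $X_{a}(t)$. By \eqref{eq:kraus},
$\hat{\ell}_{\pm}(h)^{\dag}\hat{\ell}_{\pm}(h')=\langle h,h'\rangle I$.
Lemma~\ref{lem:cuntz} therefore provides unital $*$-homomorphisms $\pi_{\pm}$ with
$\pi_{\pm}(\ell_{\pm}(h))=\hat{\ell}_{\pm}(h)$.

If $e^{\nu_{0}}$ is the ratio of the $m$th eigenvalue to the $n$th, then
\begin{equation}
h_{mn}(\nu,q,a)=e^{\pm\nu_{0}/4}\langle m|L_{a}|n\rangle\,h(\nu-\nu_{0},q),
\end{equation}
with the $L_{a}$ of $\sigma$ or of $\rho$, respectively. Since $L_{a}$ is Hermitian,
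$(h_{mn})^{\pm}=(h^{\pm})_{nm}$, and so
\begin{equation}
\pi_{\pm}(s_{\pm}(h))=\sum_{m,n}e_{mn}^{\pm}\otimes s_{\pm}(h_{mn}). \label{eq:local}
\end{equation}
Thus $\pi_{+}(s_{+}(u))$ belongs to $\cB(\cK)\otimes\cM$ and does not depend on $R$
or $\rho$. The operator $\pi_{-}(s_{-}(u))$ commutes with the left action of
$\cB(\cH_{R}\otimes\cK)\otimes\cM$.

Only the term $j=k$ of \eqref{eq:wick} survives on $\zeta\otimes\Omega$. In the time
variables, the degree-$k$ components of $\pi_{+}(s_{+}(u))(\zeta\otimes\Omega)$ and
$\pi_{-}(s_{-}(u))(\zeta\otimes\Omega)$ are therefore
\[
\check{u}_{k}(t_{1},\ldots,t_{k})X_{a_{1}}(t_{1})\cdots X_{a_{k}}(t_{k})\zeta
\quad\text{and}\quad
\check{u}_{k}(t_{1},\ldots,t_{k})\,\zeta Y_{a_{1}}(t_{1})^{\dag}\cdots
Y_{a_{k}}(t_{k})^{\dag}.
\]
It follows that
\begin{equation}
\big\langle\pi_{-}(s_{-}(u'))(\xi\otimes\Omega),\,
\pi_{+}(s_{+}(u))(\xi'\otimes\Omega)\big\rangle
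=\sum_{k}\int\overline{\check{u}'_{k}}\,\check{u}_{k}\,
\langle\xi,\cT_{t_{1}}\cdots\cT_{t_{k}}\xi'\rangle\,d^{k}t. \label{eq:overlap}
\end{equation}

\emph{Step 3: the recovery.}
Let $\eta\in(0,1]$ be small, to be fixed at the end. Put
\begin{equation}
\mu(t)\equiv\Big(1+\frac{\eta}{\cosh\pi t}\Big)\cosh(\eta t),\quad
b\equiv\Big\Vert\frac{\sqrt{\beta}}{\mu}\Big\Vert,\quad
\check{\gamma}\equiv\frac{\sqrt{\beta}}{b\mu},\quad
\check{\varphi}\equiv b\mu\sqrt{\beta}.
\end{equation}
We have $\mu\geq1$ and $\Vert\mu\sqrt{\beta}\Vert=1+O(\eta)$. Cauchy--Schwarz gives
$1\leq b\Vert\mu\sqrt{\beta}\Vert$, and $b\leq 1$. Hence
\begin{equation}
\Vert\gamma\Vert=1,\qquad\check{\gamma}^{2}\leq(1+O(\eta))\beta,\qquad
\check{\gamma}\check{\varphi}=\beta,\qquad\Vert\varphi\Vert\leq1+O(\eta).
\label{eq:window}
\end{equation}
On the strip $|\im t|\leq1/2$ we have $\re\cosh\pi t\geq0$, and so
$|\cosh\pi t+\eta|\geq\eta\cosh(\pi\re t)$. Thus $\check{\gamma}$ is holomorphic
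there, and both it and its derivative are $O(\eta^{-2}e^{-(\pi+\eta)|\re t|})$.
Multiplying $\gamma$ by $e^{\pm\nu/2}$ shifts $t$ by $\mp i/2$, and multiplying by
$\nu$ differentiates. By Plancherel's theorem, $\Gamma=O(\eta^{-5/2})$.

For a large absolute constant $C_{2}$ and $M\geq C_{2}\eta^{-20}$,
Lemma~\ref{lem:two} applies and gives $\sum_{q}N(r_{q})^{2}\leq\eta$. In particular
$1\leq\kappa\leq1+\eta$. Let $W_{q}$ be the restriction of $\pi_{+}(s_{+}(w_{q}))$
to the summand $\cH_{B}$. It maps into the summand $\cH_{S}$, because $w_{q}$ has
only odd degrees. By \eqref{eq:two}, $\sum_{q}W_{q}^{\dag}W_{q}=I$.

The vector $\bigoplus_{q}W_{q}(\xi'\otimes\Omega)$ represents $\widetilde{\rho}$.
Suppose that operators $W_{q}'$ commute with the left action and that
$A\equiv\sum_{q}W_{q}'^{\dag}W_{q}'\leq I$. Then
$\bigoplus_{q}W_{q}'(\xi\otimes\Omega)\oplus\sqrt{I-A}\,(\xi\otimes\Omega)$
represents $\rho\otimes\tau$. So the fidelity in \eqref{eq:main} satisfies
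\begin{equation}
\sqrt{F}\geq\Big|\sum_{q}\big\langle W_{q}'(\xi\otimes\Omega),
W_{q}(\xi'\otimes\Omega)\big\rangle\Big|. \label{eq:uhl}
\end{equation}
We use two choices of $W_{q}'$.

\emph{Step 4: a bound that vanishes with $\Delta$.}
Take $W_{q}'=\pi_{-}(s_{-}(w_{q}))$, which is allowed by the second equality in
\eqref{eq:two}. For unit vectors $x,y,z$ and contractions $T,T'$,
\begin{equation}
\sqrt{1-\re\langle x,TT'z\rangle}\leq
\sqrt{1-\re\langle x,Ty\rangle}+\sqrt{1-\re\langle y,T'z\rangle}.
\end{equation}
To see this, extend $T^{\dag}x$ and $T'z$ to unit vectors along two new orthogonal
directions and use the triangle inequality. Put
$e(t)\equiv2-\re f(\frac{1}{2}+it)-\re f(it)$. For odd $k$, \eqref{eq:f} then gives
\begin{equation}
1-\re\langle\xi,\cT_{t_{1}}\cdots\cT_{t_{k}}\xi'\rangle
\leq\Big(\sum_{j=1}^{k}\sqrt{e(t_{j})}\Big)^{2}.
\end{equation}
By Lemma~\ref{lem:strip}, $\int\beta e\leq\Delta/2$. Since
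$\sum_{q}\Vert w_{q}\Vert^{2}=1$ and $\kappa\geq1$, \eqref{eq:overlap} and
\eqref{eq:uhl} yield
\begin{align}
1-\sqrt{F}&\leq\int\check{\gamma}^{2}e\,dt+\sum_{q,k}\int|\check{r}_{q,k}|^{2}
\Big(\sum_{j=1}^{k}\sqrt{e(t_{j})}\Big)^{2}d^{k}t\\
&\leq\Big[1+O(\eta)+\sum_{q,k}\Big(\sum_{j=1}^{k}\Vert r_{q,k}\Vert_{+,j}\Big)^{2}
\Big]\frac{\Delta}{2}\leq(1+O(\eta))\frac{\Delta}{2}. \label{eq:small}
\end{align}
The second line uses \eqref{eq:window}, Minkowski's inequality, and
\eqref{eq:marginal}.

\emph{Step 5: a bound for all $\Delta$.}
On $|\im t|\leq1/4$, the function $\check{\varphi}$ is holomorphic and is
$O(e^{-(\pi-1)|\re t|})$. Hence $\int e^{\nu/2}|\varphi(\nu)|^{2}d\nu=O(1)$. Define
$L$ by $e^{L/2}=e^{\Delta}/\eta^{2}$. Let $h(\nu)\equiv\varphi(\nu+\Delta)$ for
$\nu+\Delta\leq L$, and $h(\nu)\equiv0$ otherwise. Then
\begin{align}
\Vert\check{h}-e^{-i\Delta t}\check{\varphi}\Vert^{2}
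&=\int_{L}^{\infty}|\varphi|^{2}d\nu=O(e^{-L/2})=O(\eta^{2}e^{-\Delta}),\\
\Vert h^{-}\Vert^{2}&=e^{-\Delta}\int_{-\infty}^{L}e^{\nu}|\varphi|^{2}d\nu
=O(e^{L/2-\Delta})=O(\eta^{-2}).
\end{align}
Put $h_{q}\equiv M^{-1/2}h\otimes|q\rangle$. The operators $\ell_{-}(h_{q}^{-})$ have
orthogonal ranges, so the column $(s_{-}(h_{q}))_{q}$ has norm at most
\begin{equation}
\lambda\equiv\Vert\varphi\Vert+\Vert h^{-}\Vert/\sqrt{M}\leq1+O(\eta).
\end{equation}
Take $W_{q}'=\lambda^{-1}\pi_{-}(s_{-}(h_{q}))$. Only $k=1$ contributes to
\eqref{eq:overlap}, and $r_{q}$ has no component in that degree. Using
$\check{\gamma}\check{\varphi}=\beta$ and Lemma~\ref{lem:strip},
\begin{align}
\lambda\sqrt{\kappa}\sqrt{F}
&\geq\Big|\int\overline{\check{h}(t)}\,\check{\gamma}(t)f(\tfrac{1}{2}+it)\,dt\Big|\\
&\geq\re\int\beta(t)e^{i\Delta t}f(\tfrac{1}{2}+it)\,dt-O(\eta e^{-\Delta/2})
\geq(1-O(\eta))e^{-\Delta/2}. \label{eq:large}
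\end{align}

\emph{Step 6: conclusion.}
Choose $\eta=c\delta^{2}$ with a sufficiently small absolute constant $c$, and set
$C\equiv C_{2}c^{-20}$. Then \eqref{eq:small} and \eqref{eq:large} give
\begin{equation}
1-\sqrt{F}\leq(1+\delta/4)\Delta/2,\qquad-\log F\leq\Delta+\delta^{2}/4.
\end{equation}
If $\Delta\geq\delta/4$, the second bound implies \eqref{eq:main}. If
$\Delta\leq\delta/4$, use the first bound and $-\log(1-y)\leq y(1+y)$ for
$0\leq y\leq1/2$. This gives
$-\log F\leq(1+\delta/4)^{2}\Delta\leq(1+\delta)\Delta$.
\end{proof}

\begin{remark}
We have not tried to optimize the exponent $40$. It remains open whether
\eqref{eq:main} holds with the measured relative entropy in place of $-\log F$.
\end{remark}

\section{Remainder term with a finite-dimensional catalyst}

\begin{corollary}\label{cor:finite}
Let $\delta$, $M$, $\sigma$, and $\cN$ be as in Theorem~\ref{thm:main}. Fix a
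finite-dimensional system $R$ and $\varepsilon>0$. There are a density operator
$\tau_{Z}$ on a finite-dimensional system $Z$ and an isometry
$W:\cH_{B}\otimes\supp(\tau_{Z})\to\cH_{S}\otimes\cH_{Z}\otimes\cH_{Q}$, with
$\dim\cH_{Q}=M$, such that
\begin{equation}
\Delta(\rho)+\delta\min\{1,\Delta(\rho)\}+\varepsilon\geq
-\log F\big(\rho_{RS}\otimes\tau_{Z},\,
\Tr_{Q}\{W(\cN(\rho_{RS})\otimes\tau_{Z})W^{\dag}\}\big) \label{eq:finite}
\end{equation}
for every density operator $\rho_{RS}$ with $\supp(\rho_{S})\subseteq\supp(\sigma)$.
\end{corollary}

\begin{proof}
We first construct a matrix model of the catalyst, in the manner of
\cite{V91,N06}. Fix an integer $b$, put $\theta\equiv\log(1+1/b)$, and let
\begin{equation}
\cH_{Z}\equiv\bigoplus_{k=1}^{b^{2}}\mathbb{C}^{n_{k}},\qquad
n_{k}\equiv n(b+1)^{k}b^{b^{2}-k},\qquad
\tau_{Z}\equiv\bigoplus_{k}\frac{I_{n_{k}}}{b^{2}n_{k}}.
\end{equation}
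Choose an orthonormal basis $e_{m}$ of $\hh$ with
$e_{m}(\nu)=\overline{e_{m}(-\nu)}$. Let $G_{m}$ be independent GUE matrices on
$\cH_{Z}$ with entries of variance one, and let
$G(h)\equiv\sum_{m}\langle e_{m},h\rangle G_{m}$. Let $1_{j}$ be the indicator of
$|\nu-j\theta|<\theta/2$. For compactly supported $h$, let $S(h)$ be the matrix whose
$(k,l)$ block is that of
\begin{equation}
(n_{k}n_{l})^{-1/4}G(1_{k-l}\,e^{-\nu/4}h).
\end{equation}
Then $S(h)^{\dag}=S(h^{+})$. We claim that, as $n\to\infty$ and then $b\to\infty$,
\begin{equation}
\mathbb{E}\Tr\{\tau_{Z}S(h_{1})\cdots S(h_{p})\}\to
\langle\Omega,s_{+}(h_{1})\cdots s_{+}(h_{p})\Omega\rangle, \label{eq:moments}
\end{equation}
uniformly for $h_{i}$ of bounded norm supported in a fixed interval.

The right-hand side is the sum over non-crossing pairings of the products of
$[h_{i},h_{j}]$, with $i<j$ paired. Expand the left-hand side by Wick's formula.
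Crossing pairings have fewer than $p/2+1$ free indices and vanish as $n\to\infty$.
In a non-crossing pairing, consider an adjacent pair $(i,i+1)$ whose outer index
lies in block $k$. Summing over its inner index gives the factor
\begin{equation}
\sum_{l}e^{(l-k)\theta/2}\int1_{l-k}(\nu)h_{i}(-\nu)h_{i+1}(\nu)\,d\nu.
\end{equation}
This factor is bounded. It equals $[h_{i},h_{i+1}]+O(\theta)$ unless $k$ is within
$O(b)$ of an end of its range. All blocks that occur lie within $O(b)$ of the block
at which $\tau_{Z}$ is evaluated, and the blocks near the ends have total weight
$O(1/b)$. Removing adjacent pairs one at a time proves \eqref{eq:moments}.

On Hilbert--Schmidt space, take $\tau_{Z}^{1/2}$ in place of $\Omega$. Let $S_{+}(h)$
be left multiplication by $S(h)$, and let $S_{-}(h)$ be right multiplication by
$\tau_{Z}^{-1/2}S(h)\tau_{Z}^{1/2}$. As on Fock space, the two families commute and
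agree on the distinguished vector, so their joint moments reduce to
\eqref{eq:moments}. Also $S_{-}(h)^{\dag}=S_{-}(e^{\nu-[\nu]}h^{-})$, where $[\nu]$ is
the nearest multiple of $\theta$, and $e^{\nu-[\nu]}\to1$ uniformly. So all joint
$*$-moments of the $S_{\pm}(h)$ converge in expectation to those of the
$s_{\pm}(h)$. For finitely many moments, Carath\'{e}odory's theorem lets us replace
the Gaussian law by a finitely supported law with the same expectations. Taking the
direct sum over its support, with the probabilities included in $\tau_{Z}$, makes the
model deterministic and finite-dimensional.

We now transfer the proof of Theorem~\ref{thm:main}, again with $\sigma>0$. The set
of states $\rho_{RS}$ is compact and $\Delta$ is continuous on it. The fidelity in
\eqref{eq:finite} is uniformly continuous in $\rho$, with a modulus independent of
$\tau_{Z}$ and $W$. It therefore suffices to reproduce the lower bound
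\eqref{eq:uhl}, up to an arbitrarily small error, for finitely many $\rho>0$.

By \eqref{eq:local}, the columns $(W_{q})$ and $(W_{q}')$ are norm limits of
polynomials with matrix coefficients in the $s_{+}(h)$ and the $s_{-}(h)$,
respectively, with $h$ compactly supported. Choose such approximations $P$ and $P'$
of norm strictly less than one. Let $\widetilde{P}$ and $\widetilde{P}'$ be their
values in the matrix model. Their overlap, formed as in \eqref{eq:uhl}, converges to
that of $P$ and $P'$. Put $v\equiv\xi'\otimes\tau_{Z}^{1/2}$. For every $m\geq1$,
cutting the singular values of $\widetilde{P}$ off at one changes $\widetilde{P}v$,
in squared norm, by at most
\begin{equation}
\langle v,(\widetilde{P}^{\dag}\widetilde{P})^{m}v\rangle\leq\Vert P\Vert^{2m}+o(1).
\end{equation}
This is arbitrarily small for large $m$, and the same argument applies to
$\widetilde{P}'$. The truncated operators are contractions that still act on the left
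and on the right, respectively, and the left one acts trivially on $R$. Finally,
enlarge $\cH_{Z}$ and complete the left contraction to an isometry by adding a part
with range in $\cH_{S}\otimes\ker(\tau_{Z})\otimes\cH_{Q}$. This does not change the
overlap, and \eqref{eq:uhl} applies as before.
\end{proof}

\begin{remark}
Let $\omega_{ABC}$ be a tripartite state with $\omega_{C}>0$. Take $B$ as the
reference, $\sigma=\omega_{AC}$, and $\cN=\Tr_{A}$. Corollary~\ref{cor:finite} gives
\begin{equation}
(1+\delta)I(A;B|C)_{\omega}+\varepsilon\geq-\log F\big(\omega_{ABC}\otimes\tau_{Z},\,
\Tr_{Q}\{W(\omega_{BC}\otimes\tau_{Z})W^{\dag}\}\big),
\end{equation}
where $W$ acts only on $C$ and $Z$. The dimension of $Z$ depends on $\varepsilon$ and
on the other data, and we do not bound it. The dimension of $Q$ depends only on
$\delta$.
\end{remark}

\section{Lower bound on the number of discarded qubits}

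The example below is optimal cloning \cite{We98}, whose relation to recoverability
was studied in \cite{LW16}.

\begin{theorem}\label{thm:converse}
There is an absolute constant $c>0$ with the following property. Let $M\geq1$ and
$n\equiv2M$. Let $\cH_{S}$ be the symmetric subspace of
$\mathbb{C}^{n}\otimes\mathbb{C}^{n}$, let $\sigma$ be maximally mixed on it, and let
$\cN$ trace out the second factor. For every finite-dimensional catalyst $\tau_{Z}$
and every isometry
$W:\cH_{B}\otimes\supp(\tau_{Z})\to\cH_{S}\otimes\cH_{Z}\otimes\cH_{Q}$ with
$\dim\cH_{Q}=M$, there is a pure state $\rho$ on $S$ such that
\begin{equation}
-\log F\big(\rho\otimes\tau_{Z},\,\Tr_{Q}\{W(\cN(\rho)\otimes\tau_{Z})W^{\dag}\}\big)
\geq\Delta(\rho)+cM^{-7}.
\end{equation}
Consequently, the conclusion of Corollary~\ref{cor:finite} can hold for all $\sigma$,
$\cN$, and $\varepsilon$ only if $M\geq(c/\delta)^{1/7}$.
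\end{theorem}

\begin{proof}
For pure $\psi$ on $\mathbb{C}^{n}$, the state $\rho=\psi\otimes\psi$ has
$e^{-\Delta}=p\equiv2/(n+1)$. Suppose that all these states are recovered with
fidelity at least $(1-\zeta)p$, where $0<\zeta<1/2$. It suffices to show that
$\zeta$ is at least a constant times $M^{-7}$.

Apply $W$ to a maximally entangled state $\Phi_{RB}$ and a purification of $\tau_{Z}$
on $ZZ'$. This gives a pure state $\Psi$ on $RSZQZ'$. Put
\begin{equation}
\omega_{\psi}\equiv\frac{n}{p}
\langle\bar{\psi}\psi\psi|\Psi_{RSZ}|\bar{\psi}\psi\psi\rangle.
\end{equation}
Our assumption says that $F(\tau_{Z},\omega_{\psi})\geq1-\zeta$. In particular
$\Tr\omega_{\psi}\geq1-\zeta$.

Let $\Pi$ project onto $\cH_{S}$, and let $E$ be a system of dimension $n$. Define
$J:\cH_{E}\to\cH_{R}\otimes\cH_{S}$ by
$J|x\rangle\equiv\sqrt{np}\,\Pi(|\Phi\rangle\otimes|x\rangle)$. Expanding the
symmetric projectors on two and three factors into permutations shows that $J$ is an
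isometry and that
\begin{equation}
J^{\dag}|\bar{\psi}\psi\psi\rangle=\sqrt{p}\,|\psi\rangle,\quad
\Tr_{S}\{JXJ^{\dag}\}=\frac{\Tr\{X\}I+X^{T}}{n+1},\quad
\frac{n}{p}\,\mathbb{E}[\bar{\psi}\otimes\psi\otimes\psi]
=\frac{I+(n+1)JJ^{\dag}}{n+2}, \label{eq:clone}
\end{equation}
where $\mathbb{E}$ is the Haar average over $\psi$. The last identity gives
$\mathbb{E}\Tr\omega_{\psi}\leq1$ and $\Tr\{JJ^{\dag}\Psi\}\geq1-2\zeta$. So there is
a pure state $\chi$ on $EZQZ'$ with
\begin{equation}
\Vert\Psi-J\chi J^{\dag}\Vert_{1}\leq3\sqrt{\zeta}. \label{eq:close}
\end{equation}
We show that $E$ is nearly uncorrelated with each of $Z'$ and $Z$.

First, $\Psi_{RZ'}=(I/n)\otimes\tau_{Z'}$. The second map in \eqref{eq:clone} fixes
$I/n$. Its inverse is $X\mapsto(n+1)X^{T}-\Tr\{X\}I$, which has diamond norm at most
$n(n+2)$. Hence \eqref{eq:close} gives
\begin{equation}
\Vert\chi_{EZ'}-(I/n)\otimes\tau_{Z'}\Vert_{1}=O(n^{2}\sqrt{\zeta}). \label{eq:dec1}
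\end{equation}

Second, choose purifications $x$ of $\tau_{Z}$ and $y$ of $\omega_{\psi}$ with
$\langle x,y\rangle\geq\sqrt{1-\zeta}$. Then
$\mathbb{E}\Vert x-y\Vert^{2}\leq2\zeta$ and $\mathbb{E}\Vert y\Vert^{2}\leq1$, so
\begin{equation}
\mathbb{E}\Vert\omega_{\psi}-\tau_{Z}\Vert_{1}
\leq\mathbb{E}\big[\Vert x-y\Vert(1+\Vert y\Vert)\big]\leq3\sqrt{\zeta}.
\end{equation}
By \eqref{eq:close} and the first identity in \eqref{eq:clone}, $\omega_{\psi}$ is
within $O(n^{2}\sqrt{\zeta})$ of $n\langle\psi|\chi_{EZ}|\psi\rangle$ in trace norm.
Every operator $Y$ on $EZ$ satisfies
$Y=\mathbb{E}[((n+1)\psi-I)\otimes n\langle\psi|Y|\psi\rangle]$. Applying this to
$Y=\chi_{EZ}-(I/n)\otimes\tau_{Z}$ gives
\begin{equation}
\Vert\chi_{EZ}-(I/n)\otimes\tau_{Z}\Vert_{1}=O(n^{3}\sqrt{\zeta}). \label{eq:dec2}
\end{equation}

Since $\chi$ is pure,
\begin{equation}
H(E|Z)_{\chi}+H(E|Z')_{\chi}=I(E;Q|Z)_{\chi}\leq2\log M=2\log n-2\log2.
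\end{equation}
So one of the two conditional entropies falls short of $\log n$ by at least
$\log2$. By Lemma~\ref{lem:AF}, one of the distances in \eqref{eq:dec1} and
\eqref{eq:dec2} is then at least a constant times $1/\log n$. Thus $\zeta$ is at
least a constant times $n^{-6}(\log n)^{-2}$, which proves the claim.
\end{proof}

\appendix

\section{Auxiliary lemmas}\label{app}

The fidelity of two states on a von Neumann algebra is the supremum of
$|\langle x,y\rangle|^{2}$ over vectors $x$ and $y$ that represent them in a common
representation \cite{U76}. It agrees with the usual fidelity for matrices. It does
not decrease under restriction to a subalgebra, and it is uniformly continuous in
the norm of the states, with a modulus independent of the algebra.

\begin{lemma}[\cite{C77}]\label{lem:cuntz}
Let $\hh$ be separable and infinite-dimensional. Let $\ell$ and $\hat{\ell}$ be
linear maps from $\hh$ to bounded operators on two non-zero Hilbert spaces, with
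$\ell(h)^{\dag}\ell(h')=\langle h,h'\rangle I$ and
$\hat{\ell}(h)^{\dag}\hat{\ell}(h')=\langle h,h'\rangle I$. Then
$\ell(h)\mapsto\hat{\ell}(h)$ extends to a $*$-isomorphism of the generated
$C^{*}$-algebras.
\end{lemma}

\begin{lemma}[\cite{AF04}]\label{lem:AF}
If two states on $EZ$ are at trace norm distance $s\leq1$, then their conditional
entropies $H(E|Z)$ differ by at most $4s\log\dim\cH_{E}+2h_{2}(s)$, where $h_{2}$ is
the binary entropy.
\end{lemma}

The next lemma follows from the boundary formula of \cite{Y26}; see also
\cite{W15,JRSWW18}. We include a short proof.

\begin{lemma}\label{lem:strip}
Let $\rho$, $\sigma$, $\rho'$, and $\sigma'$ be positive definite, and let $f$ be as
in \eqref{eq:f}. Then $|f|\leq1$ on the strip $0\leq\re z\leq1/2$, and
\begin{equation}
\int\beta(t)\big[2-\re f(\tfrac{1}{2}+it)-\re f(it)\big]dt\leq\frac{\Delta}{2},\qquad
\re\int\beta(t)e^{i\Delta t}f(\tfrac{1}{2}+it)\,dt\geq e^{-\Delta/2}.
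\end{equation}
\end{lemma}

\begin{proof}
The function $f$ is entire and bounded on the strip, with $f(0)=1$ and
$f'(0)=-\Delta$. Since $\cT_{t}$ is a contraction, \eqref{eq:f} gives $|f|\leq1$ on
the boundary, and hence inside. For real $\lambda$, the function
\begin{equation}
\frac{e^{\lambda z}f(z)-1-(\lambda-\Delta)\sin(\pi z)/\pi}{\sin^{2}(\pi z)}
\end{equation}
is holomorphic near the closed strip and decays exponentially along it. Its
integrals over the two boundary lines therefore agree. Taking real parts and
multiplying by $\pi/2$, we obtain
\begin{equation}
e^{\lambda/2}\re\int\beta(t)e^{i\lambda t}f(\tfrac{1}{2}+it)\,dt-1
-\frac{\lambda-\Delta}{2}
=\frac{\pi}{2}\int\frac{1-\re[e^{i\lambda t}f(it)]}{\sinh^{2}(\pi t)}\,dt.
\end{equation}
The integrand on the right is non-negative. The choice $\lambda=0$, together with
$\sinh^{2}\leq\cosh^{2}$, gives the first inequality. The choice $\lambda=\Delta$
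gives the second.
\end{proof}

\end{document}
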